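\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Fit}{\operatorname{Fit}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\title{The Optimal Regret of Bayesian Optimization with an Arbitrary and Unknown Stationary Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper characterizes the regret of Bayesian optimization with noisy measurements for every stationary Gaussian prior on a periodic grid of any dimension.
The regret is given by a fixed point of the information gain on small balls, whose radius is measured by second differences of the objective.
We give one algorithm that attains this regret with high probability, up to polylogarithmic factors, without knowing the spectrum of the prior.
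We also prove a matching lower bound for all algorithms, including those that know the prior. It holds after the spectrum is changed by at most a polylogarithmic factor at each frequency, and some change of this kind is necessary.
Knowledge of the spectrum is thus worth only logarithmic factors, in a local minimax sense, at every stationary prior.
The optimal regret can differ polynomially both from the square root of the number of measurements and from the classical information gain bound.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{uning} an instrument or a simulation often means minimizing a function that can only be probed by slow and noisy experiments.
Bayesian optimization treats this function as a sample of a Gaussian process~\cite{jones}. The process is usually stationary, so that it is described by a spectrum.
The DONE algorithm of Bliek, Verstraete, Verhaegen and Wahls~\cite{done} makes the spectrum explicit by fitting a random Fourier expansion~\cite{rahimi}.
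Their analysis shows that a nearly ideal frequency distribution is the normalized Fourier magnitude of the objective, which the user often does not have.
This raises two questions. How well can one optimize under a given spectrum, and what is lost by not knowing it?

For a known prior, the standard general bound on the regret after $N$ measurements is $\sqrt{N\gamma_N}$ up to logarithms, with $\gamma_N$ the maximum information gain~\cite{srinivas}.
A nearly matching lower bound was recently proved for the worst function in a ball of the reproducing kernel Hilbert space~\cite{ma}. For samples of the prior, however, the bound is loose.
The right order is $\sqrt N$, up to logarithms, for smooth priors in one dimension~\cite{scarlett} and for Brownian motion~\cite{brownian}.
Upper bounds of this order hold for squared exponential and sufficiently smooth Mat\'ern priors, by localizing the information gain to Euclidean balls~\cite{iwazaki,takeno}.
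These results depend on the regularity of particular kernels.

Guarantees for an unknown prior cover unknown length scales~\cite{defreitas,berkenkamp}, finite lists of priors at a cost polynomial in the length of the list~\cite{ziomek,sandberg}, and priors learned from other functions~\cite{meta}.
For worst-case functions, no algorithm is optimal even for two different degrees of smoothness~\cite{liu}.

In this paper, we answer both questions, in a local minimax sense, for all spectra on a periodic grid. No smoothness, isotropy or parametric form is assumed.
We give a formula for the regret, an algorithm that attains it without knowing the spectrum, and a matching lower bound.
All losses are polynomial in the logarithms of $N$ and of the grid size, and hence polynomial in the dimension.

Several ingredients have earlier sources.
Near-optimal sets of Gaussian processes are studied in the canonical metric in~\cite{ota} and by Cameron--Martin comparison in~\cite{shen}. We need a different metric, which we control with dissociated sets~\cite{taovu}.
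Our surrogate combines convex aggregation~\cite{juditsky}, averaging over shifts (see~\cite{ostrovskii}), and frequency hashing as in sparse Fourier transforms~\cite{hassanieh}, with a hash similar to that of~\cite{raginsky}.
One lower bound extends the shift argument of~\cite{scarlett}. The other adapts the resampling idea of~\cite{osss} from decision trees to Gaussian posteriors.

Section~\ref{sec:model} states the main result and develops the properties of the prior that we need.
Section~\ref{sec:alg} presents the algorithm, and Section~\ref{sec:lower} proves the lower bounds.
Examples follow in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:concl}.

\section{Gaussian Fourier Expansions}\label{sec:model}

The domain is $G=\Z_{M_1}\times\dots\times\Z_{M_d}$. This includes fine grids on a torus and the binary cube.
Its set of frequencies $\hat G$ consists of the vectors $\omega$ with $\omega_j\in(2\pi/M_j)\Z$, taken modulo $2\pi$.

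\begin{definition}
A spectrum is an even function $p:\hat G\to[0,\infty)$. The Gaussian Fourier expansion with spectrum $p$ is the real centered Gaussian function $f$ on $G$ with
\begin{align}
\E[f(x)f(x+u)]=k(u)=\sum_\omega p(\omega)\cos(\omega^Tu).
\end{align}
\end{definition}

Every centered stationary Gaussian process on $G$ has this form.
We can write $f(x)=\sum_\omega c_\omega e^{i\omega^Tx}$. The coefficients are orthogonal, $\E|c_\omega|^2=p(\omega)$, and distinct pairs $\{c_\omega,c_{-\omega}\}$ are independent.
We assume $k(0)\le1$.

An algorithm chooses $x_1,\dots,x_N$ adaptively, possibly at random. It observes $y_t=f(x_t)+\eta_t$, with independent standard normal noise.
Let $x^*$ be the first minimizer of $f$ in a fixed ordering of $G$. The gap of $x$ is $\Delta(x)=f(x)-f(x^*)$, and the regret is $R_N=\sum_{t\le N}\Delta(x_t)$.
Our benchmark, defined for spectra of any total mass, is the best regret available when $p$ is known:
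\begin{align}
R^*(p)=\inf\{r:\ \text{some algorithm has } P(R_N\le r)\ge 2/3\}.
\end{align}

Throughout, $\ell$ is any integer with $\ell\ge\ell_0+\log_2(N|G|)$. Here $\ell_0$ is a large absolute constant, chosen after all others. We often bound absolute constants by $\ell$.

\begin{definition}
Let $\psi_u(\omega)=1-\cos(\omega^Tu)$ and
\begin{align}
D(u)=\Big(\sum_\omega p(\omega)\psi_u(\omega)^2\Big)^{1/2},\qquad B_s=\{u\in G:D(u)\le s\}.
\end{align}
For $B\subseteq G$, let $\gamma_n(B)$ be the maximum of $\frac12\ln\det(I+[k(x_t-x_{t'})]_{t,t'})$ over $x_1,\dots,x_n\in B$, with repetition allowed.
The critical regret with slack $\lambda\ge1$ is
\begin{align}\label{eq:crit}
\mathcal R_\lambda(p)=\max\big\{ns:\ n\in\{1,\dots,N\},\ s\in D(G),\ ns^2\le\lambda(1+\gamma_n(B_s))\big\}.
\end{align}
Pairs $(n,s)$ that satisfy these constraints are called admissible.
\end{definition}

The second difference $f(x+u)+f(x-u)-2f(x)$ has standard deviation $2D(u)$.
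We will see that $x^*+B_s$ is roughly the set of points with gap at most $s$.
Informally, $(n,s)$ is admissible if $n$ measurements cannot determine $f$ on this set to an accuracy much finer than $s$.
Our main result is the following.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and an algorithm, depending only on $G$, $N$ and $\ell$, such that the following holds for every spectrum $p$ with $k(0)\le1$.
\begin{itemize}
\item[(a)] With probability at least $1-1/\ell$, the algorithm has $R_N\le\ell^C\,\mathcal R_{\ell^C}(p)$.
\item[(b)] For every integer $\lambda\ge\ell$ there is a spectrum $p'$ with $p\le p'\le\lambda^{60}p$ and $\mathcal R_\lambda(p)\le\lambda^{80}(1+R^*(p'))$.
\end{itemize}
Hence, for an absolute constant $C'$ and with probability at least $1-1/\ell$,
\begin{align}\label{eq:comp}
R_N\le\ell^{C'}\Big(1+\sup_{p\le p'\le\ell^{C'}p}R^*(p')\Big).
\end{align}
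\end{theorem}

Part (a) is proved in Section~\ref{sec:upper} and part (b) in Section~\ref{sec:match}.
Since $ns=\sqrt{n\cdot ns^2}$, the critical regret never exceeds $\sqrt{\lambda N(1+\gamma_N(G))}$. Section~\ref{sec:ex} shows that it can be much smaller.

\subsection{Geometry of the Near-Optimal Points}

We first record four simple facts.

The function $u\mapsto\sqrt{\psi_u}=|1-e^{i\omega^Tu}|/\sqrt2$ is even and subadditive. Therefore, if $u=\pm v_1\pm\dots\pm v_r$, then
\begin{align}\label{eq:sub}
\psi_u\le r\sum_j\psi_{v_j},\qquad D(u)\le r^2\max_jD(v_j).
\end{align}
Also $D\le2$.

Every $S\subseteq G$ contains elements $u_1,\dots,u_r$, with $r\le\ell$, such that each member of $S$ equals $\sum_jz_ju_j$ for some $z_j\in\{-1,0,1\}$.
Indeed, take a maximal subset whose subset sums are distinct. Then $2^r\le|G|$, and maximality gives the representation. We call the $u_j$ \emph{generators} of $S$.

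If $Z$ is the largest absolute value of at most $|G|^2$ centered normal variables of variance at most one, then
\begin{align}\label{eq:max}
\E Z^2\le\ell^2,\qquad P(Z>\ell)\le e^{-\ell}.
\end{align}
This applies to the smallest $\Xi$ such that $|f(x+u)+f(x-u)-2f(x)|\le2\Xi D(u)$ for all $x$ and $u$.

Finally, for an even real function $a$ on $\hat G$, put $f_a(x)=\sum a(\omega)c_\omega e^{i\omega^Tx}$ and $k_a(u)=\sum a(\omega)p(\omega)\cos(\omega^Tu)$.
Then $\Var f_a(x)=\sum a^2p$ and $\E[f_a(x)f(x+u)]=k_a(u)$.

\begin{theorem}\label{thm:geom}
For all $x,u\in G$ and $b\ge2\Xi D(u)$,
\begin{align}\label{eq:slope}
\Delta(x)\le2\Xi D(x-x^*),\qquad |f(x+u)-f(x)|\le\sqrt{2b\Delta(x)}+b.
\end{align}
Moreover, for all $\epsilon,\lambda>0$,
\begin{align}\label{eq:loc}
P\big(\text{some $x$ has }\Delta(x)\le\epsilon\text{ and }D(x-x^*)>\lambda\epsilon\big)\le\ell^3/\lambda.
\end{align}
\end{theorem}

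\begin{proof}
The gaps of $x^*\pm u$ are nonnegative and add up to a second difference. This gives the first bound.
For integers $j\ge1$,
\[
0\le\Delta(x+ju)\le\Delta(x)+j\big(f(x+u)-f(x)\big)+j(j-1)b/2 .
\]
Optimizing over $j$ gives $f(x)-f(x+u)\le\sqrt{2b\Delta(x)}$. The same holds for $-u$, and $f(x+u)-f(x)\le f(x)-f(x-u)+b$. This proves~\eqref{eq:slope}.

For~\eqref{eq:loc} we may assume $\lambda>\ell^3$. Fix $s\ge\lambda\epsilon$, and let $u_j$ be generators of the shell $S=\{u:s<D(u)\le2s\}$.
Put $a=\sum_j\psi_{u_j}/(2\ell s)$, so that $\sum a^2p\le1$.
The difference $k_a(0)-k_a(u)=\sum ap\psi_u$ is always nonnegative. For $u\in S$ it is at least $D(u)^2/(2\ell^2s)>s/(2\ell^2)$, by~\eqref{eq:sub}.

Let $\theta=2\ell^2\epsilon/s\le1$. Let $\mathcal E_x$ be the set of functions whose first minimizer is $x$ and whose gap exceeds $\epsilon$ on $x+S$.
If $x^*=x$, then $f-\theta k_a(\cdot-x)\in\mathcal E_x$. The Cameron--Martin formula and $e^y\ge1+y$ give
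\begin{align*}
P(f\in\mathcal E_x)&=\E\Big[1\{f-\theta k_a(\cdot-x)\in\mathcal E_x\}\,e^{\theta f_a(x)-\theta^2\Var f_a(x)/2}\Big]\\
&\ge\E\big[1\{x^*=x\}(1-\theta\max|f_a|-\theta^2/2)\big].
\end{align*}
The sets $\mathcal E_x$ are disjoint, and $\E\max|f_a|\le\sqrt{2\ell}$.
Summing over $x$ shows that $x^*+S$ contains a point of gap at most $\epsilon$ with probability at most $\theta(\sqrt{2\ell}+1)$.
Summing over $s=2^j\lambda\epsilon$, $j\ge0$, gives~\eqref{eq:loc}.
\end{proof}

\subsection{Number of Relevant Frequencies}

We now relate the information gain to the number of frequencies that a local surrogate needs.
A \emph{frame} consists of elements $x_0,u_1,\dots,u_\ell$ of $G$. Shorter lists of generators are padded with zeros.
For $z\in\Z^\ell$, write
\[
Uz=\sum_jz_ju_j,\qquad F(z)=f(x_0+Uz),\qquad Q_L=\{-L,\dots,L\}^\ell .
\]
Let $\rho(\omega)$ be the largest distance of a number $\omega^Tu_j$ from $2\pi\Z$. The distance between two frequencies is $\rho(\omega-\omega')$.
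The formula for the Dirichlet kernel gives
\begin{align}\label{eq:dir}
|\E e^{i\omega^TUz}|\le\frac{\pi}{2L\rho(\omega)}\qquad\text{for $z$ uniform on }Q_L .
\end{align}
For positive integers $T$ and $n\le N$, define
\begin{align}\label{eq:V}
V(T,n)=\min_{S\subseteq\hat G}\Big\{\frac{|S|}n+p\{\omega:\rho(\omega-\sigma)>1/T\text{ for all }\sigma\in S\}\Big\},
\end{align}
where $p\{\cdot\}$ is the sum of $p$ over a set.
Let $w_T$ be the law of a sum of $2\ell$ independent uniform points of $Q_{10T}$. It is symmetric and supported on $Q_{20\ell T}$.

We will approximate $F$ through its second differences. Let $\partial_jF(z)=F(z+e_j)-F(z)$.
Sum first differences along a shortest lattice path from $0$ to $z\in Q_L$, and expand each of them in the same way. This gives
\begin{align}\label{eq:path}
F(z)=F(0)+\sum_jz_j\partial_jF(0)+\sum\pm\,\partial_j\partial_{j'}F(z'),
\end{align}
where the last sum has at most $(\ell L)^2$ terms, all with $z'\in Q_L$.

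Suppose that $D(u_j)\le s$ for all $j$. Then $g=\partial_j\partial_{j'}F$ has the form $\sum\tilde c_\omega e^{i\omega^TUz}$, where $q(\omega)=\E|\tilde c_\omega|^2=4\psi_{u_j}\psi_{u_{j'}}p$ satisfies
\begin{align}\label{eq:q}
q\le16p,\qquad\sum q\le4s^2 .
\end{align}
Take an optimal $S$ in~\eqref{eq:V}. Move each frequency within distance $1/T$ of $S$ to a nearest element of $S$, and delete the others.
This turns $g$ into $g^S(z)=\sum_{\sigma\in S}b_\sigma e^{i\sigma^TUz}$. By orthogonality and the Cauchy--Schwarz inequality, for $z\in Q_L$,
\begin{align}\label{eq:approx}
\E|g(z)-g^S(z)|^2\le16V(T,n)+4s^2(\ell L/T)^2,\qquad \E\sum_\sigma|b_\sigma|\le2s\sqrt{nV(T,n)} .
\end{align}
The same bounds hold if the $\tilde c_\omega$ are first multiplied by fixed numbers in $[0,1]$.

We also use a projection bound as in~\cite{vakili}. Suppose that $f=f_1+f_2$ on $B$, where $f_1$ lies in a fixed space of dimension $r$ and $\E f_2(x)^2\le\epsilon^2$.
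An $n\times n$ covariance matrix then has eigenvalues at most $n$, and all but the $r$ largest add up to at most $n\epsilon^2$. Hence
\begin{align}\label{eq:rank}
\gamma_n(B)\le r\ell+n\epsilon^2 .
\end{align}

\begin{theorem}\label{thm:freq}
Fix a frame and write $V=V(T,n)$.
\begin{itemize}
\item[(a)] There is an even $a:\hat G\to[0,2]$ such that $W=k_a(0)\ge V$ and $\E_{z\sim w_T}k_a(x+Uz)^2\le4W/n$ for all $x$.
\item[(b)] Let $f$ be measured at no more than $n$ given points. With probability at least $1/2$ over $z\sim w_T$, the posterior variance of $F(z)$ is at least $V/10$.
\item[(c)] If $B\supseteq UQ_{20\ell T}$, then $nV\le30\gamma_n(B)$.
\item[(d)] If $B\subseteq UQ_1$ and all $D(u_j)\le s$, then $\gamma_n(B)\le\ell^7(1+nV+ns^2/T^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Call $\omega$ heavy if the closed ball $O_\omega$ of radius $1/(3T)$ around it has mass above $1/n$, and light otherwise.
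Let $S$ be a maximal set of heavy frequencies with mutual distances above $1/T$.
Let $a_0$ be the indicator of the light frequencies, and let $a_1=\sum_{\sigma\in S}1_{O_\sigma}/(n\,p\{O_\sigma\})\le1$.
Every heavy frequency is within $1/T$ of $S$, so $W=\sum(a_0+a_1)p\ge V$.

The function $\hat w(\omega)=\E_{z\sim w_T}e^{i\omega^TUz}$ takes values in $[0,1]$. By~\eqref{eq:dir}, it is at most $4^{-\ell}\le1/n$ when $\rho(\omega)>1/(3T)$.
Different balls $O_\sigma$ are more than $1/(3T)$ apart.
For $j\in\{0,1\}$ and $a_j(\omega)>0$, it follows that $\sum_{\omega'}a_j(\omega')p(\omega')\hat w(\omega-\omega')\le2/n$. Therefore
\[
\E_z\Big|\sum_\omega a_j(\omega)p(\omega)e^{i\omega^T(x+Uz)}\Big|^2\le\frac2n\sum a_jp .
\]
Let $a$ be the even part of $a_0+a_1$. Since $p$ is even, $k_a(x+Uz)$ is the real part of the sum of these two series, and (a) follows.

(b) We may assume $W>0$. Put $x=x_0+Uz$.
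By (a) and Markov's inequality, $\sum_tk_a(x-x_t)^2\le8W$ with probability at least $1/2$.
In that case the variable $f_a(x)-\sum_tk_a(x-x_t)\eta_t$ has variance at most $10W$. It is uncorrelated with every $y_t$ and has covariance $W$ with $f(x)$.
By the Cauchy--Schwarz inequality, the posterior variance of $f(x)$ is at least $W/10$.

(c) Measure $n$ times at a point of largest posterior variance in $B$. Let $\sigma_1^2\ge\dots\ge\sigma_n^2$ be these variances.
As in~\cite{srinivas}, $\sum\sigma_t^2\le\sum\log_2(1+\sigma_t^2)\le3\gamma_n(B)$.
The final variance is thus at most $3\gamma_n(B)/n$ on all of $B$. Apply (b) with $x_0=0$.

(d) Take $x_0=0$. In~\eqref{eq:path} with $L=1$, replace each second difference $g$ by $\operatorname{Re}g^S$.
The result lies in a fixed space of dimension at most $1+\ell+2\ell^2nV$. By~\eqref{eq:approx}, its mean square error is at most $\ell^4(16V+4s^2\ell^2/T^2)$. Now use~\eqref{eq:rank}.
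\end{proof}

\section{Online Optimization Algorithm}\label{sec:alg}

The algorithm keeps a set of candidate minimizers and halves their largest possible gap in each phase.
It measures only at short integer combinations of differences between candidates, added to one candidate. By Theorem~\ref{thm:geom}, these points are themselves nearly optimal.

\subsection{Surrogate Model}

The surrogate must be accurate at every candidate, whereas a least squares fit is only accurate at most points.
We therefore split the function into many frequency bands and fit each band separately. The bands are nearly independent, so few fits fail at any one point. A crude second fit limits the damage of those that do.

Fix a $2\pi$-periodic function $\phi(\vartheta)=\sum_\nu\check\phi(\nu)e^{i\nu\vartheta}$ with values in $[0,1]$ and mean $2^{-1.01}$. We require that $\phi$ vanishes where $\cos\vartheta\le0$ and that $|\check\phi(\nu)|\le C_0e^{-\sqrt{|\nu|}/C_0}$ for some constant $C_0$.
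The indicator of an interval, convolved with a narrow normalized copy of the bump $e^{-1/(1-y^2)}$, has these properties.

The routine $\Fit(L,s,n)$ works on a given frame. Here $L$ is a power of two with $\ell\le L\le2^\ell$. Put
\[
\Lambda=L^8,\quad \tau=100\log_2\Lambda,\quad J=\Lambda^{104},\quad \beta=8\ell^2\Big(\sum_\nu|\check\phi(\nu)|\Big)^{\tau},\quad T=L^c,
\]
where $c$ is an absolute integer constant large enough that $T\ge(\beta J^5)^2$.
The routine estimates $F(0)$ and each $F(e_j)$ by an average of $n$ measurements. It estimates each second difference $g$ of $F$ as described below, and obtains $\hat F$ on $Q_L$ from~\eqref{eq:path}. All random choices are independent.

\emph{Bands.} For $j\le J$ and $r\le\tau$, draw $v_{jr}$ uniformly from $Q_{\Lambda^4}$ and $\varphi_{jr}$ uniformly from $[0,2\pi]$.
The band $g_j$ is $g$ with its coefficients multiplied by the filter $\phi_j(\omega)=\prod_r\phi(\omega^TUv_{jr}+\varphi_{jr})$. That is,
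\begin{align}\label{eq:band}
g_j(z)=\sum_{\nu\in\Z^\tau}\Big(\prod_r\check\phi(\nu_r)e^{i\nu_r\varphi_{jr}}\Big)\,g\Big(z+\sum_r\nu_rv_{jr}\Big).
\end{align}

\emph{Readings.} Writing $g$ as a signed sum of four values of $F$ turns~\eqref{eq:band} into a series in $F$ of total absolute weight $\beta/(2\ell^2)$.
Draw a term with probability proportional to its absolute weight and measure $F$ there. If some $|\nu_r|>L^9$, use the value $0$ and do not measure.
Multiply by the complex sign of the weight and divide by $2\ell^2$. Clip the real part to $[-1,1]$ and round it at random, without bias, to a sign $\xi$.
Repeat this independently for the imaginary part to get $\xi'$. We call $\beta(\xi+i\xi')$ a reading of $g_j(z)$.

\emph{Single-frequency fit.} Let $Y_0,\dots,Y_\ell$ be averages of $n$ readings of $g_j$ at $0,e_1,\dots,e_\ell$. Put
\[
g_j^{(1)}(z)=Y_0\exp\Big(i\sum_{r=1}^\ell z_r(\arg Y_r-\arg Y_0)\Big).
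\]

\emph{Least squares fit.} Draw $\zeta,z^1,\dots,z^n$ uniformly from $Q_{J^2}$, and take a reading $Y^t$ of $g_j(\zeta+z^t)$ for each $t$.
Let $\|h\|^2$ be the mean of $|h|^2$ on $Q_{J^2}$. Let $\hat h$ minimize
\begin{align}\label{eq:ls}
\|h\|^2-\frac2n\operatorname{Re}\sum_tY^t\,\overline{h(z^t)}
\end{align}
over all $h(z)=\sum_\omega b_\omega e^{i\omega^TUz}$ with $\sum|b_\omega|\le\bar b=8Js^2\sqrt{n/T}$. Put $g_j^{(2)}(z)=\hat h(z-\zeta)$.

\emph{Combination.} Let $\delta=L^5s\Lambda^{-3}$. Set $\hat g_j(z)=g_j^{(2)}(z)$ if the two fits differ by at most $2\delta$ at $z$, and $\hat g_j(z)=g_j^{(1)}(z)$ otherwise.
The estimate of $g$ is $\Lambda^{-3}\operatorname{Re}\sum_j\hat g_j$.

A call takes between $n$ and $Tn$ measurements, all in $x_0+UQ_T$.

The inputs of a call will depend on earlier measurements, and hence on $f$.
For fixed $L$ there will be at most $e^{2\ell^2}$ relevant inputs: a frame, one of $\ell$ fixed values of $s$, and $n\le N$.
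Call a probability \emph{negligible} if it is at most $e^{-\ell^3/10}$.
Let $\pi_\iota(f)$ be the probability, given $f$, of some failure in an experiment with input $\iota$ and fresh randomness.
With an adaptively chosen input, the failure probability is at most $\sum_\iota\E\pi_\iota(f)$. Thus
\begin{align}\label{eq:transfer}
\text{negligible for each fixed input}\quad\Longrightarrow\quad\text{at most $e^{-\ell}$ for an adaptive input.}
\end{align}

\begin{theorem}\label{thm:fit}
For a call with adaptively chosen inputs of this kind, the probability that
\begin{align}\label{eq:hyp}
\max_jD(u_j)\le s\quad\text{and}\quad 1/n+V(T,n)\le s^2/T
\end{align}
hold, but $\max_{Q_L}|\hat F-F|>s/L$, is at most $\ell^{-4}$.
\end{theorem}

The proof is given in Appendix~\ref{app:fit}.

\subsection{Steps of the Algorithm}

Condition~\eqref{eq:hyp} involves the unknown spectrum. The algorithm verifies it by experiment: by Theorem~\ref{thm:freq}(b), accurate prediction at random points is only possible when $V$ is small.
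The following steps are run until $N$ measurements have been taken.

\medskip\noindent\textbf{Initialization}

Let $L_1$ be the power of two in $[8\ell^7,16\ell^7)$. Put $T_1=L_1^c$, $L_2=T_1^2$ and $T_2=L_2^c$.
Set $\mathcal A=G$ and $\epsilon=2\ell$.

\medskip\noindent\textbf{Step 1: Choose a frame}

Pick $x_0\in\mathcal A$ and generators $u_j$ of $\mathcal A-x_0$. Set $s=\ell^7\epsilon$ and $n=\lceil2T_2/s^2\rceil$.

\medskip\noindent\textbf{Step 2: Test the sample size}

Compute $\hat F=\Fit(L_2,s,n)$. Draw $\ell^3$ points $z\sim w_{T_1}$, and average $n$ measurements of $F$ at each.
The test passes if every average is within $2s/L_2$ of $\hat F(z)$. Otherwise, double $n$ and repeat this step.

\medskip\noindent\textbf{Step 3: Fit the surrogate}

Compute $\hat F=\Fit(L_1,s,2T_2n)$. Write each $x\in\mathcal A$ as $x_0+Uz$ with $z\in Q_1$, and put $\hat f(x)=\hat F(z)$.

\medskip\noindent\textbf{Step 4: Discard candidates}

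Keep the points of $\mathcal A$ with $\hat f(x)\le\min_{\mathcal A}\hat f+\epsilon/4$. Halve $\epsilon$ and start a new phase at Step 1.

\subsection{Upper Bound on the Regret}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
A completed phase takes at least $1/s^2$ measurements. Hence there are at most $\ell$ phases, each with at most $\ell$ tests.

Consider a test with fixed inputs, run on its own.
Since $n\ge2T_2/s^2$, all averages are within $s/L_2$ of the true values, except with probability $2\ell^3e^{-\ell^4/2}$.
Suppose that $2T_2n\le N$ and $V=V(T_1,2T_2n)>s^2/(2T_1)$.
The test takes at most $2T_2n$ measurements, and $f$ is Gaussian given those taken so far.
A normal variable is at least half a standard deviation away from any given number with probability at least $1/2$.
By Theorem~\ref{thm:freq}(b), each new test point therefore satisfies
\[
|F(z)-\hat F(z)|\ge\tfrac12\sqrt{V/10}>3s/L_2
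\]
with conditional probability at least $1/4$. So the test passes with negligible probability.

By this argument, \eqref{eq:max}, \eqref{eq:loc}, \eqref{eq:transfer} and Theorem~\ref{thm:fit}, the following hold together with probability at least $1-1/\ell$.
\begin{enumerate}
\item We have $\max|f|\le\ell$ and $\Xi\le\ell$.
\item For each of the first $\ell$ values of $\epsilon$, $\Delta(x)\le\epsilon$ implies $D(x-x^*)\le\ell^6\epsilon$.
\item Every completed call that satisfies~\eqref{eq:hyp} has error at most $s/L$. Every completed test based on such a call passes.
\item Every passed test with $2T_2n\le N$ has $V(T_1,2T_2n)\le s^2/(2T_1)$.
\end{enumerate}
We work on this event.

We claim that each phase starts with $x^*\in\mathcal A$ and with all gaps in $\mathcal A$ at most $\epsilon$. This is true initially by 1).
Given the claim for one phase, 2) and~\eqref{eq:sub} yield $D(u_j)\le4\ell^6\epsilon\le s$.
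By 4), a completed call in Step 3 satisfies~\eqref{eq:hyp}, so its error is at most $s/L_1\le\epsilon/8$.
Step 4 then keeps $x^*$ and leaves only gaps of at most $\epsilon/2$. This proves the claim.

Fix a phase and let $\bar s=\max\{D(Uz):z\in Q_{20\ell T_2}\}$. Then $\bar s\in D(G)$ and $\bar s\le(20\ell^2T_2)^2s$.
Every point measured in the phase lies in $x^*+UQ_{T_2+1}$. By~\eqref{eq:slope}, its gap is at most $2\ell\bar s$.

Let $n$ be the last sample size tried in Step 2.
If it is also the first, put $n_1=\min(n,N)$. Then $n_1\bar s^2\le2T_2(\bar s/s)^2+4$.
Otherwise put $n_1=n/2\le N$. The test with $n_1$ failed, so 3) gives $V(T_2,n_1)>s^2/(2T_2)$.
Theorem~\ref{thm:freq}(c) then gives $n_1s^2\le60T_2\gamma_{n_1}(B_{\bar s})$.
In both cases $(n_1,\bar s)$ is admissible with slack $\ell^C$.

The phase takes at most $6T_1T_2n_1$ measurements, so its regret is at most $12\ell T_1T_2\mathcal R_{\ell^C}(p)$.
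Summing over the phases proves (a), because $T_1$ and $T_2$ are bounded by absolute powers of $\ell$.
\end{proof}

\section{Lower Bounds for a Known Prior}\label{sec:lower}

Two obstacles limit every algorithm. A small translation of the objective is hard to detect, and a component with many degrees of freedom is hard to search. We show that together they account for the critical regret.

\subsection{Translations of the Objective}

\begin{theorem}\label{thm:shift}
For every positive $s\in D(G)$, we have $1+R^*(p)\ge\ell^{-9}\min(Ns,1/s)$.
\end{theorem}

\begin{proof}
We may assume $s\le\ell^{-2}$. Take $u$ with $D(u)=s$, and put
\[
f'=f(\cdot+u),\quad m=\min(N,\lfloor\ell^{-4}s^{-2}\rfloor),\quad\epsilon=s/(5\ell^4),\quad r=m\epsilon/2 .
\]
With probability at least $1-2/\ell$, we have $\Xi\le\ell$ and all points of gap at most $\epsilon$ lie in $x^*+B_{s/5}$. Fix such an $f$.
By~\eqref{eq:sub}, no point has gap at most $\epsilon$ for both $f$ and $f'$.
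Thus $m$ points with regret at most $r$ for $f$ have regret above $r$ for $f'$.

Stop the algorithm after $m$ measurements, or just before a measurement that would raise its regret for $f$ above $r$.
By~\eqref{eq:slope} with $b=2\ell s$, the Kullback--Leibler divergence between the stopped runs on $f$ and $f'$ is at most $2br+mb^2\le5/\ell^2$.
Pinsker's inequality gives
\[
P_f(R_m\le r)\le P_{f'}(R_m>r)+2/\ell,
\]
where the subscript indicates the objective. Since $f$ and $f'$ have the same law, averaging gives $P(R_m\le r)\le1/2+2/\ell<2/3$.
Hence $R^*(p)\ge r\ge\ell^{-9}\min(Ns,1/s)$.
\end{proof}

\subsection{Components with Many Degrees of Freedom}

An algorithm with small regret learns the minimum value by averaging its measurements. We show that this value remains uncertain.
We use Nazarov's inequality~\cite{cck} in the following form. If $g$ is a centered Gaussian function on $G$ with constant variance $A^2$, then for every fixed function $h$, every $y$ and every $\epsilon>0$,
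\begin{align}\label{eq:naz}
P\big(|\min(h+g)-y|\le\epsilon\big)\le2\epsilon\big(\sqrt{2\ln|G|}+2\big)/A .
\end{align}

\begin{theorem}\label{thm:rough}
Let $g$ be a Gaussian Fourier expansion independent of $f$, with covariance $k_g$ and any variance $A^2$.
Let $\lambda\ge\ell$, and let $m\le N$ satisfy $mA^2\ge\lambda^6$.
Suppose there is a random $u\in G$ with
\begin{align}\label{eq:rough}
D(u)\le\lambda^{-10}A\ \text{ always},\qquad \E k_g(x+u)^2\le\lambda^{-10}A^2/m\ \text{ for all }x,
\end{align}
where $D$ refers to $f$. Then every algorithm applied to $f+g$ has $R_m>mA/\lambda^2$ with probability at least $1-1/\lambda$.
\end{theorem}

\begin{proof}
Let $\mathcal H$ consist of $f$, the internal randomness of the algorithm and its first $m$ measurements.
Given $\mathcal H$, the function $g$ is Gaussian with some mean $\mu$ and covariance $k_g-K$. The usual posterior formula shows that $K$ is positive semidefinite and that
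\begin{align}\label{eq:K}
K(x,x)\le\sum_{t\le m}k_g(x-x_t)^2 .
\end{align}
The law of total variance gives $\E[\mu(x)^2\mid f]=\E[K(x,x)\mid f]$.

We now resample the part of $g$ that has been learned. Given $\mathcal H$, draw an independent centered Gaussian $\tilde\mu$ with covariance $K$.
Then $\tilde g=g-\mu+\tilde\mu$ has the law of $g$ and is independent of $\mathcal H$.
Draw $u$ independently of everything else. By stationarity, $g'=\tilde g(\cdot+u)$ has the law of $g$ and is independent of $(\mathcal H,u)$.

Let $Z=\min(f+g)$ and $Z'=\min(f+g')$. Let $x'$ be the first minimizer of $f+g'$, and put $\tilde x=x'+u$. Evaluating $f+g$ at $\tilde x$ gives
\begin{align}\label{eq:one}
Z-Z'\le\big(f(x'+u)-f(x')\big)+\mu(\tilde x)-\tilde\mu(\tilde x).
\end{align}
We bound the mean absolute value of each term.

The gap of $x'$ for $f$ is at most $2\max|g'|$. By~\eqref{eq:slope}, \eqref{eq:max} and the Cauchy--Schwarz inequality, the first term contributes at most
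$\sqrt8\,\ell\lambda^{-5}A+2\ell\lambda^{-10}A\le3\lambda^{-4}A$.

Since $u$ is independent of $(\mathcal H,x')$, \eqref{eq:rough} and~\eqref{eq:K} give $\E K(\tilde x,\tilde x)\le\lambda^{-10}A^2$.
Given $f$, the point $\tilde x$ is independent of $\mathcal H$. Hence $\E\mu(\tilde x)^2=\E K(\tilde x,\tilde x)$, and the second term contributes at most $\lambda^{-5}A$.

Applying~\eqref{eq:max} to the variables $\tilde\mu(x)/\sqrt{K(x,x)}$ with $K(x,x)>0$, and then the Cauchy--Schwarz inequality, bounds the contribution of the third term by $\ell\lambda^{-5}A$.

Thus the positive part of $Z-Z'$ has mean at most $5\lambda^{-4}A$. Since $Z$ and $Z'$ have the same law, $\E|Z-Z'|\le10\lambda^{-4}A$.

Put $\epsilon=A/\lambda^2$. The mean of the measurements is $\bar y=Z+R_m/m+\bar\eta$, where $\bar\eta$ has variance $1/m$.
If $R_m\le m\epsilon$, then $|Z-Z'|>\epsilon$, or $|\bar\eta|>\epsilon$, or $|Z'-\bar y|\le3\epsilon$.
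The first two events have probabilities at most $10\lambda^{-2}$ and $\lambda^{-2}$.
By~\eqref{eq:naz} applied given $\mathcal H$, the third has probability at most $6\lambda^{-2}(\sqrt{2\ell}+2)$. The sum is at most $1/\lambda$.
\end{proof}

\subsection{Matching the Critical Regret}\label{sec:match}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $(n,s)$ attain the maximum in~\eqref{eq:crit}. We may assume $s>0$.
If $ns^2<\lambda^{71}$, then $ns\le\lambda^{71}\min(Ns,1/s)$, and Theorem~\ref{thm:shift} proves the claim with $p'=p$.

Otherwise, form a frame from generators of $B_s$, and let $T=\lambda^5$ and $V=V(T,n)$. Admissibility and Theorem~\ref{thm:freq}(d) give
\[
ns^2\le2\lambda^8+\lambda^8nV+\lambda^{-2}ns^2,
\]
so $V\ge\lambda^{-9}s^2$. Take $a$ and $W$ from Theorem~\ref{thm:freq}(a), and put
\[
A=\lambda^{25}s,\qquad\theta=A^2/W\le\lambda^{59},\qquad m=\lfloor n/\lambda^{70}\rfloor .
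\]
Since $s\le2$, we have $m\ge n/(2\lambda^{70})$, and so $mA^2\ge\lambda^6$.

Let $g$ be independent of $f$ with spectrum $\theta ap$. It has variance $A^2$, and $f+g$ has spectrum $p'=(1+\theta a)p\le\lambda^{60}p$.
For $u=Uz$ with $z\sim w_T$,
\[
D(u)\le(20\ell^2T)^2s\le\lambda^{-10}A,\qquad\E k_g(x+u)^2\le4\theta A^2/n\le\lambda^{-10}A^2/m .
\]
Theorem~\ref{thm:rough} gives $R^*(p')\ge mA/\lambda^2\ge\lambda^{-48}ns$.
\end{proof}

\section{Examples}\label{sec:ex}

In the first two examples the algorithm is optimal at the given prior itself. The third shows why Theorem~\ref{thm:main}(b) must allow the spectrum to change.

\subsection{Mat\'ern and Squared Exponential Priors}

Consider a process on the unit torus with Fourier variances $q(\xi)$, $\xi\in2\pi\Z^d$, of sum at most one. Restrict it to a grid of spacing $1/M$. Constants in this example may depend on $q$ and $d$.
Suppose that $q(\xi)\asymp(1+|\xi|)^{-d-\alpha}$ for some $\alpha>0$, as for all periodic Mat\'ern priors.
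Alternatively, suppose that $q$ is positive with a finite fourth moment, as for the periodic squared exponential prior, and put $\alpha=4$.

In both cases $\sum_{|\xi|>r}q(\xi)=O(r^{-\alpha})$ and $|u|^\alpha=O(D(u)^2)$.
In the first case, the latter bound holds because $\psi_u$ has mean at least $1/2$ on a centered cube of frequencies with side of order $1/|u|$. In the second, it follows from the frequencies $2\pi e_j$.

Hence $B_s$ lies in a ball of radius $h\asymp s^{2/\alpha}$. For $t\ge1$, the frequencies above $t/h$ have total variance $O(t^{-\alpha}s^2)$.
On that ball, each remaining exponential is within $e^{-\ell}$ of a Taylor polynomial of degree $O(t+\ell)$. By~\eqref{eq:rank},
\[
\gamma_n(B_s)=O\big((t+\ell)^d\ell+t^{-\alpha}ns^2\big).
\]
Taking $t$ to be a large multiple of $\lambda^{1/\alpha}$ shows that admissible pairs have $ns^2\le(\lambda\ell)^{O(1)}$.
The algorithm therefore has regret at most $\ell^{O(1)}\sqrt N$, for every smoothness and without knowing it.

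Conversely, let $N$ be large and let $M$ be a sufficiently large power of $N$. Along a coordinate axis, $\sqrt D$ changes by at most $N^{-1/4}$ per grid step, since it is subadditive. So $D$ takes a value in $[N^{-1/2},4N^{-1/2}]$, and Theorem~\ref{thm:shift} gives $1+R^*(p)\ge\ell^{-10}\sqrt N$.

\subsection{A Smooth Trend with Fine Structure}

Let $G=\Z_M$ and $k(u)=\frac12\cos(2\pi u/M)+A^21\{u=0\}$, with $M=N^{1/2}$, $A=N^{-1/4}$ and $\ell\asymp\log N$.
The second term is a fixed roughness of the objective, which repeated measurements do not average out.

Here $D(u)\asymp A+(u/M)^2$ for $0<|u|\le M/2$. For positive $s\in D(G)$, this gives $\gamma_n(B_s)\le\ell|B_s|=O(\ell M\sqrt s)$.
Hence $\mathcal R_\lambda(p)=O(\lambda\ell M/\sqrt A)=O(\lambda\ell N^{5/8})$.

For the converse, apply Theorem~\ref{thm:rough} with $g$ the rough part and $\lambda=\ell$. Take $u$ uniform on $|u|\le\ell^{-6}M\sqrt A$ and $m=\lfloor\ell^{-16}MA^{-3/2}\rfloor$.
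This gives $R^*(p)\ge\ell^{-19}N^{5/8}$ for large $N$.
The optimal regret is thus $N^{5/8}$ up to logarithms, whereas $\sqrt{N\gamma_N(G)}$ is at least of order $N^{3/4}$.

\subsection{The Binary Cube}

Let $G=\Z_2^d$, $N=2^d$ and $\ell\asymp d$, with $d$ large. Let
\[
f(x)=(2d)^{-1/2}\sum_j\xi_j(-1)^{x_j}+d^{-3}\xi'_x,
\]
with independent standard normal coefficients.
With probability tending to one, all $|\xi_j|$ exceed $d^{-3/2}$ and the second term is $O(d^{-5/2})$ everywhere.
The signs of the $\xi_j$ then determine the minimizer, and polynomially many measurements find them. So $R^*(p)$ is polynomial in $d$.

However, $(2^d,\max D)$ is admissible for $\lambda=d^7$. By Theorem~\ref{thm:main}(b), a change of the spectrum by a factor polynomial in $d$ makes $R^*$ exponential in $d$.
In particular, that statement would be false with $p'=p$.

\section{Conclusions}\label{sec:concl}

We have characterized the regret of Bayesian optimization for all stationary Gaussian priors on periodic grids, in a local minimax sense and up to polylogarithmic factors.
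The regret is determined by the balance between $ns^2$ and the information gain on the second-difference ball $B_s$.
One algorithm attains it for all priors, so no frequency distribution has to be supplied.

The results are statistical. The powers of $\ell$ are very large, the fit~\eqref{eq:ls} has $|G|$ variables, and the guarantees hold in probability rather than in expectation.
Domains with a boundary are not covered.
We also leave open whether a different algorithm can satisfy~\eqref{eq:comp} with $p'=p$ for every prior.

\appendices
\section{Proof of accuracy of the surrogate}\label{app:fit}

We use Finner's inequality~\cite{finner}. Let $X_1,\dots,X_J\ge0$ be functions of independent random variables, each of which enters at most $K$ of the functions. Then $\E\prod_jX_j^{1/K}\le\prod_j(\E X_j)^{1/K}$.

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
Fix inputs that satisfy~\eqref{eq:hyp}. Fix a second difference $g$, with weights $q$ as in~\eqref{eq:q}.
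The numbers $J$, $Tn$ and $|Q_L|$ are at most $e^{2\ell^2}$.

\emph{1) The filters.}
The filter $\phi_j$ vanishes outside
\[
E_j=\{\omega:\cos(\omega^TUv_{jr}+\varphi_{jr})>0\text{ for all }r\}.
\]
Call two frequencies far apart if their distance exceeds $\pi/\Lambda^4$.
Let $I_j$ be the minimum, over $\sigma\in\hat G$, of the $q$-mass of the frequencies in $E_j$ that are far from $\sigma$.
We call the filters regular if
\begin{itemize}
\item[(i)] $\sum_\omega q(\omega)\big(1-\Lambda^{-3}\sum_j\phi_j(\omega)\big)^2\le s^2\Lambda^{-2}$,
\item[(ii)] every frequency lies in at most $2\Lambda^4$ of the sets $E_j$,
\item[(iii)] $I_j\le s^2\Lambda^{-6}$ for all $j$.
\end{itemize}

Since $\E\phi_j(\omega)=\Lambda^{-101}$, the sum $\Lambda^{-3}\sum_j\phi_j(\omega)$ has mean one and variance at most $\Lambda^{-3}$. So (i) fails with probability at most $4/\Lambda$.
Since $P(\omega\in E_j)=\Lambda^{-100}$, the Chernoff bound shows that (ii) fails with probability at most $|G|e^{-\Lambda^4/3}$.

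For (iii), let $\omega$ and $\omega'$ be far apart, and let $\vartheta$ be the distance of $(\omega-\omega')^TUv_{jr}$ from $2\pi\Z$.
By~\eqref{eq:dir}, $\E\vartheta\ge1-\E\cos\vartheta\ge1/2$.
For a given $r$, both cosines are therefore positive with probability $\frac12(1-\E\vartheta/\pi)\le2^{-6/5}$. Hence $P(\omega,\omega'\in E_j)\le\Lambda^{-120}$.
Now $I_j^2\le I_j\,q\{E_j\}$, which is at most the sum of $q(\omega)q(\omega')$ over ordered far pairs in $E_j$.
Thus $\E\sum_jI_j^2\le16s^4\Lambda^{-16}$, and (iii) fails with probability at most $16\Lambda^{-4}$.

The filters of all $\ell^2$ second differences are therefore regular, except with probability $5\ell^2/\Lambda\le5\ell^{-6}$.
This bound involves only the fresh filters, so it also holds for adaptive inputs.
By~\eqref{eq:transfer}, it remains to show that failure has negligible probability for fixed inputs and fixed regular filters.

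\emph{2) The readings.}
We have $\max|f|\le\ell^2$, except with probability $e^{-\ell^4/3}$.
In that case the signs $\xi$ and $\xi'$ have means within $e^{-\ell^4/3}$ of the real and imaginary parts of $g_j(z)/\beta$. Indeed, the only bias comes from noise larger than $\ell^2$ and from terms with $|\nu_r|>L^9$.

We may therefore replace all signs by independent signs whose means are exactly these parts, clipped to $[-1,1]$. This changes the joint law by at most $e^{-\ell^4/4}$ in total variation.
After this replacement, the readings of band $j$ depend on $f$ only through $g_j$. They are unbiased whenever $\max|f|\le\ell^2$.

\emph{3) The single-frequency fit.}
Let $\sigma$ attain $I_j$, and let $z\in Q_L$. By (iii),
\[
\E|g_j(z)-g_j(0)e^{i\sigma^TUz}|^2\le4I_j+4s^2(\pi\ell L/\Lambda^4)^2\le9s^2\Lambda^{-6}.
\]
Put $\delta_0=3\ell^2s\Lambda^{-3}$. Gaussian tails and Hoeffding's inequality, with $n\ge T/s^2$, show the following, except with probability $e^{-\ell^4/8}$.
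For all $j$ and $z\in Q_L$, the above difference is at most $\delta_0$ in modulus, and so is the error of each average $Y_r$.

For complex numbers $y$ and $y'$, we have $|y|\,|e^{i\arg y'}-e^{i\arg y}|\le2|y'-y|$. Hence
\[
|g_j(0)|\,\big|e^{i(\arg Y_r-\arg Y_0)}-e^{i\sigma^Tu_r}\big|\le6\delta_0 .
\]
It follows that $|g_j^{(1)}-g_j|\le(2+6\ell L)\delta_0\le\delta$ on $Q_L$.

\emph{4) The least squares fit.}
Call band $j$ bad at $z$ if $|g_j^{(2)}(z)-g_j(z)|>s/J$. We claim that this has probability at most $1/J$ for each fixed $z\in Q_L$.

Put $h_0=g_j(\zeta+\cdot)$. By stationarity, $h_0$ has the law of $g_j$, and $(h_0,\hat h)$ is independent of $\zeta$.
By~\eqref{eq:approx} and~\eqref{eq:hyp}, $\E\|h_0^S-h_0\|^2\le17s^2/T$, and $h_0^S$ is feasible in~\eqref{eq:ls} except with probability $1/(4J)$.
The readings are unbiased except with probability $1/(4J)$. Let $\mathcal E$ be the event that $h_0^S$ is feasible and the readings are unbiased.

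Let $\Gamma$ be the largest deviation, over $\omega$, of $n^{-1}\sum_tY^te^{-i\omega^TUz^t}$ from its mean given $h_0$. Hoeffding's inequality gives $\E\Gamma\le\beta\ell/\sqrt n$.
On $\mathcal E$, the criterion~\eqref{eq:ls} is within $2\bar b\Gamma$ of $\|h-h_0\|^2-\|h_0\|^2$ for every feasible $h$. Therefore
\[
\E\big[1_{\mathcal E}\|\hat h-h_0\|^2\big]\le\frac{17s^2}T+\frac{32J\beta\ell s^2}{\sqrt T}\le\frac{s^2}{4J^3}.
\]
By Markov's inequality, the error at an independent uniform point of $Q_{J^2}$ exceeds $s/J$ with probability at most $3/(4J)$.
The point $z-\zeta$ is independent of $(h_0,\hat h)$. Its law is within total variation $\ell L/J^2\le1/(4J)$ of that uniform law. This proves the claim.

\emph{5) Few bands are bad.}
Whether band $j$ is bad at $z$ depends only on its own randomness and on the pairs $\{c_\omega,c_{-\omega}\}$ with $\omega\in E_j$.
By (ii), each pair enters at most $K=4\Lambda^4$ bands.
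Let $X_j=e$ if band $j$ is bad at $z$, and $X_j=1$ otherwise.
Finner's inequality shows that the number $\nu_z$ of bad bands satisfies
\[
\E e^{\nu_z/K}\le(1+2/J)^{J/K}\le2 .
\]
So $\nu_z\le4\Lambda^4\ell^3$ for all $z\in Q_L$, except with probability $2|Q_L|e^{-\ell^3}$.

\emph{6) Adding the errors.}
By 3), the error of $\hat g_j(z)$ is at most $3\delta$. Since $s/J\le\delta$, it is at most $s/J$ if band $j$ is not bad at $z$.
By (i), $|g-\Lambda^{-3}\sum_jg_j|\le\ell^2s/\Lambda$ on $Q_L$, except with probability $e^{-\ell^4/8}$.
The error of the estimate of $g$ is thus at most
\[
\ell^2s/\Lambda+\Lambda^{-3}\big(s+12\Lambda^4\ell^3\delta\big)\le s\big(L^{-6}+L^{-24}+12L^{-8}\big)\le s/(2L^5).
\]
The at most $L^4$ second differences in~\eqref{eq:path} therefore contribute an error of at most $s/(2L)$.
The averages for $F(0)$ and $F(e_j)$ contribute at most $(1+2\ell L)\ell^2s/\sqrt T\le s/(2L)$, except with probability $e^{-\ell^4/3}$.
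The exceptional probabilities, summed over all second differences, are negligible.
\end{proof}

\end{document}
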